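# A SHORT PROOF OF THE LIMIT THEOREM FOR THE ISOTONIC ESTIMATOR IN WICKSELL'S PROBLEM, WITH A CORRECTION AT ZERO

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider a point near which the squared sphere radii in Wicksell's problem have a positive continuous density. If the point is not zero, the error of the isotonic estimator of Groeneboom and Jongbloed is shown to be a centered sample mean, up to $O_p(n^{-1/2})$. Their theorem on asymptotic normality follows. The proof uses only Hölder's inequality, a fourth moment and the central limit theorem. The theorem was also stated at zero, where it is false. Under the same hypothesis, the limit at zero is shown to be the maximum of a Brownian motion over $[1/2,1]$.

*Key words and phrases.* Inverse problems, concave majorant, asymptotic linearity, boundary behavior.

## 1. Introduction.

The problem of Wicksell (1925) is to recover the size distribution of spheres hidden in a solid from the circles in which they meet a plane. Let $F$ be the distribution function of the squared sphere radii, with $F(0)=0$ and $m_0=\int\sqrt y\,dF(y)<\infty$. The observed squared circle radii $Z_1,\dots,Z_n$ are independent, with distribution function $G$ and density

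$$g(z)=\frac1{2m_0}\int_{(z,\infty)}\frac{dF(y)}{\sqrt{y-z}},\qquad z\ge0. \tag{1}$$

Changing the order of integration gives

$$V(x):=\int_x^\infty\frac{g(z)}{\sqrt{z-x}}\,dz=\frac{\pi}{2m_0}\{1-F(x)\}, \tag{2}$$

so that $F=1-V/V(0)$. The *naive estimator* $V_n(x)=n^{-1}\sum_{Z_i>x}(Z_i-x)^{-1/2}$ is unbiased for $V(x)$, but it is not monotone in $x$. Its primitive

$$U_n(x)=\frac2n\sum_{i=1}^n\Big\{\sqrt{Z_i}-\sqrt{(Z_i-x)_+}\Big\} \tag{3}$$

has expectation $U(x)=\int_0^xV(y)\,dy$. The *isotonic estimator* $\hat V_n$ is the right derivative of the least concave majorant of $U_n$ on $[0,\infty)$.

Write $\delta_n=n^{-1/2}\sqrt{\log n}$, and consider the following condition on a point $x\ge0$.

**(A)** *In a neighborhood of $x$ in $[0,\infty)$, $F$ has a continuous density $f$, and $f(x)>0$.*

The main theorem of Groeneboom and Jongbloed (1995), their Theorem 5, asserts that at such a point

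$$\delta_n^{-1}\{\hat V_n(x)-V(x)\}\to_{\mathscr D}\mathscr N\big(0,\tfrac12g(x)\big). \tag{4}$$

For the naive estimator the limiting variance is $g(x)$, by their Theorem 2.

The original proof of (4) passes to the location of the maximum of a local process. It needs consistency, weak convergence of that process, a rate of convergence obtained from maximal inequalities, and the arg max theorem of Kim and Pollard (1990). Sen and Woodroofe (2012) treat triangular arrays, for $x>0$, also by weak convergence and localization. The simplest proof known to us, and the closest to ours, is that of Wang and Woodroofe (2007), again for $x>0$. They first prove a local Kiefer–Wolfowitz theorem, using localization of the majorant, tightness in $C[-1,1]$ and Marshall's lemma. They then enclose $\hat V_n(x)$ between two difference quotients.

In Sections 2 and 3 we prove (4) for every $x>0$ satisfying (A). One application of Hölder's inequality compares $U_n$ with a random straight line on the whole half-line at once. As a result, no consistency theorem, localization of the majorant, chaining or tightness of processes is needed. The argument also gives more than (4): the error of $\hat V_n(x)$ is a centered sample mean, up to $O_p(n^{-1/2})$.

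Two ideas in this proof are already in Wang and Woodroofe (2007). These are the enclosure between difference quotients, and the fact that subtracting a random linear function removes the logarithm from the fluctuations of $U_n$. Bounding a fractional integral uniformly by Hölder's inequality is a classical device; see Hardy and Littlewood (1928) and, for random processes, Da Prato, Kwapień and Zabczyk (1987).

At $x=0$, *statement (4) is false*. Indeed, $U_n$ and its majorant both vanish at zero, so $\hat V_n(0)\ge V_n(0)$ for every sample. But $\mathscr N(0,g(0)/2)$ is not stochastically larger than $\mathscr N(0,g(0))$. The original proof fails in its last step, which evaluates a weakly convergent sequence of distribution functions at zero. When $x=0$, the limit has an atom there.

In Section 4 we derive the correct limit at zero under (A), and the correct form of Corollary 2 of Groeneboom and Jongbloed (1995) on estimating $F$. The normal limits which they stated do hold if $\hat V_n(0)$ is replaced by $\hat V_n(n^{-1/2})$. A similar move away from the boundary was studied for the Grenander estimator by Kulikov and Lopuhaä (2006).

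Section 5, which is independent of the rest, gives a short proof of their minimax bound, showing that the rate $\delta_n$ is optimal. We do not consider sharp efficiency bounds or other degrees of smoothness. For these, see Golubev and Levit (1998) and Gili, Jongbloed and van der Vaart (2023), whose proofs are not covered by the comparison above.

## 2. Asymptotics of a truncated naive estimator.

Fix $x\ge0$ satisfying (A). The letters $C$ and $c$ denote positive constants which may depend on $F$ and $x$ and may change from line to line. We write $G_n$ for the empirical distribution function of the sample, and $Z$ for a variable with density $g$. Condition (A) is used only through the following calculus facts, which are checked in the Appendix.

**LEMMA 1.** *Under* (A), *the restriction of $g$ to $[0,\infty)$ is continuous at $x$, the numbers $g(x)$ and $V(x)$ are positive and finite, and $|G(x+z)-G(x)|\le C|z|$ for all real $z$. Moreover,*

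$$U(x+u)-U(x)=uV(x)-u^2q(u),\qquad u\ge-x,$$

*where $q$ is continuous and strictly positive on $[-x,\infty)$.*

We cut off the singularity of the naive estimator at distance $h>0$ from $x$, and center the result:

$$\ell_h(z)=\frac{1_{(0,\infty)}(z)}{\sqrt{\max(z,h)}},\qquad \Delta_n(x,h)=\frac1n\sum_{i=1}^n\ell_h(Z_i-x)-E\ell_h(Z-x).$$

**THEOREM 1.** *If $x\ge0$ satisfies* (A) *and $0<s\le1$, then*

$$\delta_n^{-1}\Delta_n(x,n^{-s})\to_{\mathscr D}\mathscr N\big(0,s\,g(x)\big).$$

PROOF. We have $0\le E\ell_h(Z-x)\le V(x)$. By continuity of $g$ at $x$, as $h\downarrow0$,

$$E\ell_h(Z-x)^2=\frac{G(x+h)-G(x)}h+\int_h^\infty\frac{g(x+z)}z\,dz=\{g(x)+o(1)\}\log\frac1h. \tag{5}$$

So the variance of $\delta_n^{-1}\Delta_n(x,n^{-s})$ tends to $s\,g(x)$. Its $n$ independent centered summands are bounded by $(\log n)^{-1/2}$, and Lindeberg's theorem applies. □

## 3. The isotonic estimator.

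We will show that isotonization acts like truncation at $h=n^{-1/2}$. The factor $\frac12$ in (4) is then the exponent $s$ in Theorem 1. The proof rests on the following expansion, which we state for general $h$ because of Section 4.

**LEMMA 2.** *Let $x\ge0$ satisfy* (A) *and let $h\ge1/n$. There is a random variable $M_{n,h}$, with $EM_{n,h}^4\le C$ uniformly in $n$ and $h$, such that for all $t\ge-x/h$,*

$$U_n(x+ht)-U_n(x)=ht\{V(x)+\Delta_n(x,h)\}-h^2t^2q(ht)+\frac h{\sqrt n}R_{n,h}(t), \tag{6}$$

*where $|R_{n,h}(t)|\le M_{n,h}(1+|t|)^{5/4}$.*

PROOF. Reading $z_+^{-1/2}$ as $0$ for $z\le0$, define the integrable functions

$$k_t(z)=(z-t)_+^{-1/2}-z_+^{-1/2},\qquad K_t(z)=k_t(z)-\tfrac12t\,z^{-3/2}1_{(1,\infty)}(z).$$

Then $\int_{\mathbb R}k_t=0$, and for every real $y$,

$$\int_y^\infty k_t(z)\,dz=2\sqrt{y_+}-2\sqrt{(y-t)_+},\qquad \int_{\max(y,1)}^\infty\tfrac12z^{-3/2}\,dz=\frac1{\sqrt{\max(y,1)}}.$$

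Put $y=(Z_i-x)/h$, using the second identity only when $Z_i>x$, and average over $i$. This gives

$$U_n(x+ht)-U_n(x)-\frac{ht}n\sum_{i=1}^n\ell_h(Z_i-x)=\sqrt h\int_{\mathbb R}K_t(z)\{G_n(x+hz)-G_n(x)\}\,dz.$$

Subtracting expectations and using Lemma 1, we get (6) with $R_{n,h}(t)=\int K_t(z)B(z)\,dz$, where

$$B(z)=\sqrt{n/h}\,\{(G_n-G)(x+hz)-(G_n-G)(x)\}.$$

With $w(z)=1+|z|$, Hölder's inequality on $\mathbb R$ yields

$$|R_{n,h}(t)|\le\|B/w\|_4\,\|wK_t\|_{4/3}.$$

The first factor does not depend on $t$, and the second is not random.

For the first factor, let $Y_1,\dots,Y_n$ be independent and identically distributed, with $0\le Y_i\le b$ and $EY_i^2\le v$. Expanding the fourth power shows that

$$E\Big\{n^{-1/2}\sum_{i=1}^n(Y_i-EY_i)\Big\}^4\le3v^2+\frac{b^2v}n. \tag{7}$$

Take for $Y_i$ the indicator that $Z_i$ lies between $x$ and $x+hz$, divided by $\sqrt h$. Then $b^2=1/h\le n$, and we may take $v=C|z|$ by Lemma 1. Hence $EB(z)^4\le Cw(z)^2$, and $E\|B/w\|_4^4\le C\int w^{-2}\le C$.

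For the second factor, put $T=1+|t|$. The function $K_t$ vanishes for $z<-2T$, and

$$w(z)|K_t(z)|\le\begin{cases}4T\big(|z-t|^{-1/2}+|z|^{-1/2}\big),&|z|\le2T,\\[2pt] CT^2z^{-3/2},&z>2T.\end{cases}$$

The first bound is obtained term by term. The second follows from Taylor's formula $(z-t)^{-1/2}=z^{-1/2}+\frac12tz^{-3/2}+O(t^2z^{-5/2})$, valid for $z>2|t|$. The $4/3$ power of each bound has integral at most $CT^{5/3}$ over its range. So $\|wK_t\|_{4/3}\le CT^{5/4}$, and we take $M_{n,h}=C\|B/w\|_4$. □

**THEOREM 2.** *If $x>0$ satisfies* (A), *then*

$$\hat V_n(x)-V(x)=\Delta_n(x,n^{-1/2})+O_p(n^{-1/2}), \tag{8}$$

*and consequently*

$$\sqrt{\frac n{\log n}}\,\{\hat V_n(x)-V(x)\}\to_{\mathscr D}\mathscr N\big(0,\tfrac12g(x)\big).$$

*If $x=0$ satisfies* (A), *both statements hold with $\hat V_n(n^{-1/2})$ in place of $\hat V_n(0)$.*

PROOF. By Theorem 1 it suffices to prove (8). Let $h=n^{-1/2}$ and $a_n=V(x)+\Delta_n(x,h)$. For $t\ge-x/h$, Lemma 2 gives

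$$\phi_n(t):=n\{U_n(x+ht)-U_n(x)-a_nht\}=R_{n,h}(t)-t^2q(ht).$$

In particular, $\phi_n(t)=O_p(1)$ for each fixed $t$.

We claim that $S_n=\sup_t\phi_n(t)\ge0$ is also $O_p(1)$. By Theorem 1, we may work on the event $a_n\ge V(x)/2$, whose probability tends to one. Formula (3) shows that $U_n(x+u)-U_n(x)\le2\sqrt u$ for $u\ge0$. Hence $\phi_n(t)\le0$ whenever $ht\ge L:=16/V(x)^2$. On $[-x,L]$ we have $q\ge c>0$. Therefore

$$S_n\le\sup_{t\in\mathbb R}\big\{M_{n,h}(1+|t|)^{5/4}-ct^2\big\}.$$

Since $5/4<2$, the right side is a fixed, finite, increasing function of $M_{n,h}=O_p(1)$. This proves the claim.

The least concave majorant of $\phi_n$ lies between $\phi_n$ and the constant $S_n$. Its right derivative at $t$ is $\sqrt n\{\hat V_n(x+ht)-a_n\}$. By concavity, this derivative lies between the slopes of its chords over $[t,t+1]$ and $[t-1,t]$. Thus, if $t-1\ge-x/h$,

$$\phi_n(t+1)-S_n\le\sqrt n\,\{\hat V_n(x+ht)-a_n\}\le S_n-\phi_n(t-1).$$

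For fixed $t$, both bounds are $O_p(1)$. Take $t=0$ if $x>0$, and $t=1$ if $x=0$. □

## 4. Behavior at zero.

At zero there is no chord to the left, and

$$\hat V_n(0)=\sup_{u>0}Q_n(u),\qquad Q_n(u)=U_n(u)/u.$$

We will see that this supremum selects the largest value of $\Delta_n(0,h)$ for $h$ between $n^{-1}$ and $n^{-1/2}$. Below, $W$ is a standard Brownian motion, and $N_1,N_2$ are independent standard normal variables.

**THEOREM 3.** *If $0$ satisfies* (A), *then*

$$\sqrt{\frac n{\log n}}\,\{\hat V_n(0)-V(0)\}\to_{\mathscr D}\sqrt{g(0)}\max_{1/2\le s\le1}W(s).$$

*The limit has the distribution of $\sqrt{g(0)/2}\,(N_1+|N_2|)$.*

The proof uses a process version of Theorem 1, which is established in the Appendix.

**LEMMA 3.** *If $0$ satisfies* (A), *the processes $X_n(s)=\delta_n^{-1}\Delta_n(0,n^{-s})$ converge in distribution in $C[\frac12,1]$ to $\sqrt{g(0)}\,W$. If $x>0$ also satisfies* (A), *they converge jointly with $\delta_n^{-1}\Delta_n(x,n^{-1/2})$, and the two limits are independent.*

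PROOF OF THEOREM 3. We consider three ranges of $u$.

First let $u=tn^{-1/2}$ with $t\ge1$. In the notation of the proof of Theorem 2,

$$Q_n(u)=a_n+\frac{\phi_n(t)}{t\sqrt n}\le Q_n(n^{-1/2})+\frac{S_n-\phi_n(1)}{\sqrt n}.$$

Next let $u\le1/n$. The quantity $2\{\sqrt z-\sqrt{(z-u)_+}\}/u$ is at most $2/\sqrt z$ for all $z>0$. For $z\ge1/n$ it equals $2/(\sqrt z+\sqrt{z-u})$, which increases with $u$. Hence

$$Q_n(u)\le Q_n(1/n)+\frac2n\sum_{Z_i<1/n}Z_i^{-1/2}.$$

The last term has expectation $O(n^{-1/2})$, since $g$ is bounded near zero. By these two bounds, restricting the supremum of $Q_n$ to $[n^{-1},n^{-1/2}]$ changes it by $O_p(n^{-1/2})$.

In this remaining range, use the points $h_j=2^j/n$, for integers $0\le j\le\frac12\log_2n$. If $h_j\le u<2h_j$, Lemma 2 with $h=h_j$ gives

$$|Q_n(u)-V(0)-\Delta_n(0,h_j)|\le Cn^{-1/2}\Big(1+\max_kM_{n,h_k}\Big).$$

The right side is $o_p(\delta_n)$, because $E\max_kM_{n,h_k}^4\le\sum_kEM_{n,h_k}^4\le C\log n$. Writing $h_j=n^{-s_j}$, we obtain

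$$\delta_n^{-1}\{\hat V_n(0)-V(0)\}=\max_jX_n(s_j)+o_p(1)=\max_{1/2\le s\le1}X_n(s)+o_p(1). \tag{9}$$

The second equality holds because $(X_n)$ is tight and every point of $[\frac12,1]$ is within $\log2/\log n$ of some $s_j$. Lemma 3 and the continuous mapping theorem now give the limit.

Finally, the maximum of $W(s)-W(\frac12)$ over $[\frac12,1]$ is independent of $W(\frac12)$. By the reflection principle, it is distributed as $|N_2|/\sqrt2$. □

The limit in Theorem 3 has mean $\sqrt{g(0)/\pi}$ and second moment $g(0)$. This second moment is the same as for the limit of the naive estimator.

**COROLLARY 1.** *Suppose that both $0$ and $x>0$ satisfy* (A), *and put*

$$\sigma^2=\frac{g(x)V(0)^2+g(0)V(x)^2}{2V(0)^4},\qquad \tau=\frac{V(x)}{V(0)^2}\sqrt{\frac{g(0)}2}.$$

*Then*

$$\delta_n^{-1}\Big\{1-\frac{\hat V_n(x)}{\hat V_n(n^{-1/2})}-F(x)\Big\}\to_{\mathscr D}\sigma N_1,\qquad
\delta_n^{-1}\Big\{1-\frac{\hat V_n(x)}{\hat V_n(0)}-F(x)\Big\}\to_{\mathscr D}\sigma N_1+\tau|N_2|.$$

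PROOF. Let $D_n$ be either denominator. Then $D_n\to V(0)>0$ in probability, and

$$1-\frac{\hat V_n(x)}{D_n}-F(x)=\frac{V(x)\{D_n-V(0)\}}{V(0)D_n}-\frac{\hat V_n(x)-V(x)}{D_n}.$$

For $D_n=\hat V_n(n^{-1/2})$, Theorem 2 and Lemma 3 give the limit

$$\frac{V(x)\sqrt{g(0)}}{V(0)^2}\,W(\tfrac12)-\frac{\sqrt{g(x)/2}}{V(0)}\,N,$$

where $N$ is standard normal and independent of $W$. This variable is $\mathscr N(0,\sigma^2)$. For $D_n=\hat V_n(0)$, relation (9) replaces $W(\frac12)$ by $\max_{[1/2,1]}W$. That adds an independent term distributed as $\tau|N_2|$. □

## 5. Minimax lower bound.

The next result implies Theorem 1 of Groeneboom and Jongbloed (1995). We keep their two-point argument, but use a perturbation which can be estimated without Fourier transforms.

**THEOREM 4.** *Fix distinct points $x,x_1\ge0$. There is a $c>0$ such that, for all large $n$ and every estimator $T_n$, which may depend on $V(x_1)$,*

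$$\sup_FE_F|T_n-V(x)|\ge c\,\delta_n.$$

*The supremum is over all $F$ in the model for which $x$ satisfies* (A).

PROOF. Start from the standard exponential $F$, for which $V(y)=\sqrt\pi e^{-y}$ and $g(z)=e^{-z}$. Fix a smooth $\chi\ge0$ with $\chi(0)=1$ and $\chi(y)=0$ for $|y|\ge\min(1,|x_1-x|)$. Constants in this proof may depend on $\chi$. Put

$$\chi_j(y)=\chi(2^j(y-x)),\qquad J=\lfloor\tfrac14\log_2n\rfloor,\qquad\theta=(nJ)^{-1/2},\qquad\tilde V=V+\theta\Big(\sum_{j=1}^J\chi_j-b\chi_0\Big),$$

where $b$ is chosen so that $\int_0^\infty y^{-1/2}\tilde V(y)\,dy=\pi$, as for $V$. Since $\int_0^\infty y^{-1/2}\chi_j(y)\,dy\le C2^{-j/2}$, we have $b=O(1)$. Since $\theta2^J\to0$, we have $\tilde V'<0$ for large $n$.

So $\tilde F=1-\tilde V/\tilde V(0)$ is a distribution function satisfying (A), with $m_0=\pi/(2\tilde V(0))$. It corresponds to $\tilde V$ through (2), and its density (1) is $\tilde g(z)=-\pi^{-1}\int_z^\infty\tilde V'(y)(y-z)^{-1/2}\,dy$. Also $\tilde V(x_1)=V(x_1)$, while $\tilde V(x)-V(x)=\theta(J-b)\ge c\,\delta_n$.

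The function $z\mapsto\int_z^\infty\chi'(y)(y-z)^{-1/2}\,dy$ is bounded and vanishes for $z>1$. By partial integration it is $O(|z|^{-3/2})$ as $z\to-\infty$. Therefore $\tilde g=g$ outside $[0,x+1]$, and by scaling,

$$|\tilde g(z)-g(z)|\le C\theta\sum_{j=0}^J\frac{2^{j/2}}{(1+2^j|z-x|)^{3/2}}\le\frac{C\theta}{\sqrt{\max(|z-x|,2^{-J})}}.$$

For the last step, split the sum where $2^j|z-x|$ passes $1$. It follows that

$$1-\int\sqrt{g\tilde g}\le\int\frac{(\tilde g-g)^2}{g}\le C\theta^2J=\frac Cn.$$

Any two densities satisfy $\int\min(p,\tilde p)\ge\frac12(\int\sqrt{p\tilde p})^2$, by the Cauchy–Schwarz inequality [Le Cam (1973)]. Apply this to the two joint densities of the sample. By the triangle inequality, the larger of the two risks of $T_n$ is at least $\frac14\theta(J-b)(1-C/n)^{2n}\ge c\,\delta_n$. □

## APPENDIX

PROOF OF LEMMA 1. For small $\varepsilon>0$ and $z\ge0$ close to $x$,

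$$2m_0\,g(z)=\int_0^{x+\varepsilon-z}\frac{f(z+y)}{\sqrt y}\,dy+\int_{(x+\varepsilon,\infty)}\frac{dF(y)}{\sqrt{y-z}}.$$

Both terms are finite, and continuous at $z=x$ by dominated convergence. So $g$ is bounded near $x$. Together with $0\le G\le1$, this gives the bound on $G$. Since $F$ has mass to the right of $x$, both $g(x)$ and $V(x)$ are positive.

By (2), $V$ is bounded and nonincreasing, and $V'(x)=-\pi f(x)/(2m_0)<0$. Hence $q(u)=u^{-2}\int_0^u\{V(x)-V(x+y)\}\,dy$ is continuous and positive for $u\ne0$. It tends to $-V'(x)/2>0$ as $u\to0$. □

PROOF OF LEMMA 3. Let $\frac12\le s\le s'\le1$, and put $h=n^{-s}$ and $r=n^{-s'}$. Then

$$0\le E\ell_r(Z)\ell_h(Z)-E\ell_h(Z)^2\le h^{-1/2}\int_0^hz^{-1/2}g(z)\,dz=O(1).$$

The means are bounded, so (5) gives $\operatorname{Cov}(X_n(s),X_n(s'))\to s\,g(0)$. For $x>0$ we have $E\ell_h(Z)\ell_{n^{-1/2}}(Z-x)\le x^{-1/2}V(x)$. So the covariance of $X_n(s)$ and $\delta_n^{-1}\Delta_n(x,n^{-1/2})$ tends to zero. All summands are bounded by $(\log n)^{-1/2}$. Lindeberg's theorem, applied to linear combinations, gives the asserted finite-dimensional limits.

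For tightness, put $\lambda=\log(h/r)=(s'-s)\log n$. Since $\ell_r\ge\ell_h\ge0$,

$$\{\ell_r(Z)-\ell_h(Z)\}^2\le\ell_r(Z)^2-\ell_h(Z)^2=\int_r^hu^{-2}1_{\{Z\le u\}}\,du.$$

The right side is at most $\lambda/r\le n\lambda$, and its expectation is at most $C\lambda$ by Lemma 1. Inequality (7), with $b^2=n\lambda$ and $v=C\lambda$, yields

$$E\{X_n(s')-X_n(s)\}^4\le\frac{C\lambda^2}{(\log n)^2}=C(s'-s)^2.$$

By Kolmogorov's criterion, a sequence of continuous processes which satisfies this bound and is tight at $s=\frac12$ is tight in $C[\frac12,1]$ [Billingsley (1968), Theorem 12.3]. □
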